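\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,total={6in,9in}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{pt}{Practical Takeaway}[section]

\newcommand{\mP}{\mathcal P}
\newcommand{\mD}{\mathcal D}
\newcommand{\mF}{\mathcal F}
\newcommand{\mC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[A Sharp Oversmoothing Law for ReLU GNNs]{A Sharp Oversmoothing Law for ReLU Graph Neural Networks with Residual Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines how strongly a randomly initialized ReLU graph neural network oversmooths, jointly in its depth $L$, its width $n$ and the strength $t$ of its residual aggregation operator $(1-t)I+t\mP$. First, we give a formula for the oversmoothing ratio $r$ of DeZoort and Hanin, with an error term independent of the size of the graph. Its main term depends on the input features only through their lengths. Second, we find the exact order of $1-r$ for all $n$, $L$ and $t$. For pairwise non-collinear inputs whose lengths are proportional to the top eigenvector of $\mP$, it is $(n^{-1}+L^{-2}+t^2)\lambda^{2L}$, where $\lambda$ is the second largest eigenvalue modulus of the aggregation operator. In particular, taking $t$ of order $1/L$ does not prevent oversmoothing, and the upper bound on $r$ in their main theorem fails. Finally, for leaky ReLU networks with $n\geq L$, we show that this choice of $t$ works exactly when the negative slope is $1-O(L^{-1/2})$.
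\end{abstract}

\maketitle

\section{Introduction}
A graph neural network (GNN) alternates between a neural network layer, applied at each vertex, and an aggregation step that averages over neighbors. In a deep GNN the features tend to concentrate in the top eigenspace of the aggregation operator, an effect known as oversmoothing \cite{LHW18}. DeZoort and Hanin \cite{DH23} studied it at initialization in ReLU GNNs of finite width. Their main oversmoothing theorem bounds, from both sides, the fraction $r$ of the mean squared output that lies in this eigenspace. They concluded that oversmoothing is avoided by \emph{residual aggregation operators} $(1-t_\ell)I+t_\ell\mP$ with $\sum_\ell t_\ell$ small.

Those bounds account only for the smoothing caused by aggregation. The ReLU also smooths, and it is the dominant cause when the $t_\ell$ are small. We analyze the two together and obtain three results.

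\begin{itemize}
\item[\textbf{(1)}] \textbf{A formula for the oversmoothing ratio.} Up to an explicit error, $r$ is found by discarding the directions of the input features and letting their lengths diffuse on the graph. This holds for all widths and all schedules $t_\ell$, with constants that do not otherwise depend on the graph once the imbalance of the input lengths is bounded. For small $t_\ell$ it sharpens the lower bound on $r$ in \cite{DH23} and disproves the upper bound. See Theorem \ref{thm:formula} and Corollary \ref{cor:limit}.\smallskip

\item[\textbf{(2)}] \textbf{Matching upper and lower bounds.} For a given graph and input we determine $1-r$ up to constant factors, simultaneously for every width $n\ge1$, depth $L\ge1$ and strength $t\in[0,1]$. See Theorem \ref{thm:sharp}.\smallskip

\item[\textbf{(3)}] \textbf{A threshold for avoiding oversmoothing.} Residual aggregation does prevent oversmoothing if the activation is a leaky ReLU close enough to the identity, and we find how close it must be. See Theorem \ref{thm:leaky}.
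\end{itemize}

\subsection*{Outline} In \S\ref{sec:inf} we fix notation and describe the results informally. Related work is discussed in \S\ref{sec:lit}. The precise statements are in \S\ref{sec:results} and their proofs in \S\ref{sec:proofs}.

\section{Informal Overview of Theorems}\label{sec:inf}

\subsection{Definitions and Assumptions}\label{sec:def}
We use the model of \cite{DH23}. Let $V$ be a finite vertex set with $|V|\geq2$. An input is a matrix $x\in\R^{|V|\times n_0}$ with rows $x_v\neq0$. The pre-activations are
\[
z^{(1)}=xW^{(1)},\qquad z^{(\ell+1)}=\mP^{(\ell)}\sigma\big(z^{(\ell)}\big)W^{(\ell+1)},\quad \ell=1,\dots,L.
\]
Here $\sigma$ is the ReLU, and $W^{(\ell)}\in\R^{n_{\ell-1}\times n_\ell}$ are independent matrices with i.i.d.\ centered Gaussian entries. Their variances are arbitrary positive numbers, which cancel from all the ratios below. The aggregation operators are
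\[
\mP^{(\ell)}=(1-t_\ell)I+t_\ell\mP,\qquad t_\ell\in[0,1],
\]
where $\mP$ is symmetric and irreducible, has non-negative entries, and is normalized to have top eigenvalue $1$. An example is the normalized adjacency matrix of a connected graph. (On a disconnected graph, the results apply to each component.) Let $\psi$ be the positive unit vector with $\mP\psi=\psi$, and put
\[
\Pi_1=\psi\psi^T,\qquad \Pi=I-\Pi_1,\qquad \lambda_\ell=\norm{\mP^{(\ell)}\Pi}_{\mathrm{op}},\qquad \Lambda=\prod_{\ell=1}^L\lambda_\ell .
\]
We write $|a|$ for the length of a feature vector, and $\norm{\cdot}$ for the Euclidean or Frobenius norm of an object indexed by $V$. The \emph{oversmoothing ratio} is
\[
r^{(\ell)}=\E\norm{\Pi_1z^{(\ell)}}^2\big/\E\norm{z^{(\ell)}}^2,
\]
and $-\log(1-r^{(L+1)})$ is the \emph{oversmoothing rate} of the output. Finally, we define the input lengths, their diffusion and their imbalance by
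\[
\rho_v=|x_v|,\qquad m^{(\ell)}=\mP^{(\ell)}\cdots\mP^{(1)}\rho,\qquad \kappa=\max_{u,v}\frac{\rho_u/\psi_u}{\rho_v/\psi_v}.
\]
The input is \emph{balanced} if $\kappa=1$. For example, unit length features on a regular graph are balanced.

\subsection{Only Lengths Survive at Init}
Theorem 4.3 of \cite{DH23} has two parts. The first, with the second eigenvalue understood in modulus, gives
\begin{equation}\label{eq:DH1}
1-r^{(L+1)}\leq\Big(\frac1{r^{(1)}}-1\Big)\Lambda^2 .
\end{equation}
The second asserts that
\begin{equation}\label{eq:DH2}
r^{(L+1)}\leq r^{(1)}\prod_{\ell=1}^L\lambda_{\min}(\mP^{(\ell)})^{-2}.
\end{equation}
Our first result identifies the value of the ratio.

\begin{theorem}[Informal Consequence of Theorem \ref{thm:formula}]
With constant width $n$ and constant strength $t$,
\[
\sqrt{1-r^{(L+1)}}=\frac{\norm{\Pi m^{(L)}}}{\norm{m^{(L)}}}+O\Big(\Big(\frac1{\sqrt n}+\frac1L+t\Big)\Lambda\Big).
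\]
The implied constant depends only on $\kappa$. For balanced inputs the main term vanishes.
\end{theorem}

To compare these statements, take one-hot features $x=I$ on a regular graph, so that $r^{(1)}=1/|V|$. The factor $|V|-1$ in \eqref{eq:DH1} is then replaced by a universal constant times $n^{-1}+L^{-2}+t^2$. If $t=T/L$, it follows that $r^{(L+1)}\to1$ as $n,L\to\infty$. But the right side of \eqref{eq:DH2} is at most $(1-2T/L)^{-2L}/|V|$, which tends to $e^{4T}/|V|$. Hence \eqref{eq:DH2} fails whenever $|V|>e^{4T}$, and so does the conclusion of \cite[Corollary 4.4]{DH23} that a small $\sum_\ell t_\ell$ keeps $r$ away from $1$. The derivation of \eqref{eq:DH2} applies to $\E\norm{\Pi_1z^{(\ell)}}^2$ an upper bound that was proved for $\E\norm{z^{(\ell)}}^2$. This step is invalid because the ReLU moves mass into the top eigenspace.

\begin{pt}
A moderate oversmoothing ratio does not show that a deep, wide ReLU GNN with small $t$ has kept its vertex features apart. The output is still close to rank one, and $1-r$ mainly records the imbalance of the input lengths.
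\end{pt}

\subsection{The Oversmoothing Rate at Init}
Our second result shows that the error term above has the correct order.

\begin{theorem}[Informal Consequence of Theorem \ref{thm:sharp}]
Fix a connected non-bipartite graph and a balanced input with pairwise non-collinear rows. Uniformly in $n$, $L$ and $t$,
\[
\text{oversmoothing rate}=2\log(1/\Lambda)+\log\min\{n,\,L^2,\,t^{-2}\}+O(1).
\]
\end{theorem}

The three terms in the minimum have the following heuristic origin. The ReLU shrinks the angle between any two vertices to order $1/\ell$ after $\ell$ layers, and aggregation takes over only after about $1/t$ layers. This leaves squared angles of order $L^{-2}+t^2$. Meanwhile, layer $\ell$ adds noise of variance $1/(n\ell^2)$ to the relative lengths of the features, for a total of order $1/n$.

\begin{pt}
In this setting $t\Lambda=O(1/L)$. So no value of $t$ brings the oversmoothing rate below $\log\min\{n,L^2\}-O(1)$, and the choice $t=\mathrm{const}/L$ recommended in \cite{DH23} attains this value. It turns linear growth of the rate into logarithmic growth.
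\end{pt}

\subsection{Shaping the Activation at Init}
A bounded rate can be recovered by also weakening the non-linearity.

\begin{theorem}[Informal Consequence of Theorem \ref{thm:leaky}]
Use the activation $\max\{s,\alpha s\}$ with $0\le\alpha<1$, and take $t=\mathrm{const}/L$ and $n\geq L$. For a balanced input with $r^{(1)}<1$, the oversmoothing rate stays bounded as $L\to\infty$ if and only if $1-\alpha=O(L^{-1/2})$.
\end{theorem}

All of our results concern second moments at initialization. We make no claims about training.

\section{Review of Literature}\label{sec:lit}
The first relevant line of work concerns oversmoothing itself. Oono and Suzuki \cite{OS20} and Cai and Wang \cite{CW20} proved deterministic contraction estimates in terms of the operator norms of the weights. DeZoort and Hanin \cite{DH23} removed these norms for Gaussian weights, and Lemma \ref{lem:wedge} below extends their argument for \eqref{eq:DH1}. Chen, Lin, Chen, Polyanskiy and Rigollet \cite{CLC25} found almost sure exponential rates for the identity activation, with and without skip connections. At infinite width and for a fixed operator, Wang et al.\ \cite{WCZ25} showed that a He-initialized ReLU GNN loses either its signal or its variation across vertices, while Epping et al.\ \cite{ERHS24} found a non-oversmoothing phase for saturating activations. Zhang et al.\ \cite{ZDHT25} argue that oversmoothing should be measured by rank, a view that Theorem \ref{thm:formula} supports. To our knowledge, the joint dependence on $n$, $L$ and $t$ has not been determined before. It matters most when $t$ is of order $1/L$, since $\Lambda$ is then of order one and exponential rates carry no information.

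A second line of work follows two inputs through a fully connected ReLU network, which is the case $t=0$ of our model. The one-layer kernel is due to Cho and Saul \cite{CS09}, and the decay of angles like $3\pi/\ell$ at infinite width appears in \cite{HDR19}. Finite width corrections were studied in \cite{JN24,LN24}. The closest result to our $1/n$ term is due to Matzberger and Prochno \cite[Theorem 8.3]{MP26}. They show that, for $\sqrt n\ll L\ll n$, a difference in lengths makes the images of two antipodal inputs much farther apart than the kernel predicts. They also exploit the strong correlation between the length changes of nearby directions, which appears here in Lemma \ref{lem:layer}(iii). With aggregation, a pair of vertices no longer evolves on its own. We handle this with functions of the angle that cannot increase under averaging.

Finally, making the slope of a leaky ReLU depend on the depth is an idea from \cite{ZBM22,LNR22}, and the scale $L^{-1/2}$ for fully connected networks is from \cite{LNR22}. Our change of measure in Lemma \ref{lem:persist} is a form of size-biasing in the spirit of \cite{LPP95}. For bounded widths we use the fact, familiar from \cite{LSK18}, that a ReLU neuron is inactive with positive probability.

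\section{Theoretical Results}\label{sec:results}
Throughout, the network is the one defined in \S\ref{sec:def}.

\subsection{A Formula for the Oversmoothing Ratio}
Let $k$ be the largest integer in $\{1,\dots,L\}$ with $\sum_{\ell<k}t_\ell\leq\frac14$, and set
\[
\varepsilon=\frac1k+\sum_{\ell\leq k}\frac{t_\ell}{\ell^2}+\Big(\sum_{\ell\leq k}\frac1{\ell^2n_\ell}\Big)^{1/2}.
\]
If $t_\ell=t$ and $n_\ell=n$ for $1\le\ell\le L$, then $\varepsilon$ is within universal constant factors of $L^{-1}+t+n^{-1/2}$.

\begin{theorem}\label{thm:formula}
There is a constant $C_\kappa$, depending only on $\kappa$, such that for every graph, depth, sequence of widths and schedule $t_\ell$,
\begin{equation}\label{eq:formula}
\left|\sqrt{1-r^{(L+1)}}-\frac{\norm{\Pi m^{(L)}}}{\norm{m^{(L)}}}\right|\leq C_\kappa\,\varepsilon\Lambda .
\end{equation}
Moreover, if $\Pi_m$ is the projection onto the orthogonal complement of $m^{(L)}$, then
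\begin{equation}\label{eq:rankone}
\E\norm{\Pi_mz^{(L+1)}}^2\leq C_\kappa\,\varepsilon^2\Lambda^2\,\E\norm{z^{(L+1)}}^2 .
\end{equation}
\end{theorem}

\begin{corollary}[Residual Aggregation Does Not Prevent Oversmoothing]\label{cor:limit}
Suppose $t_\ell=T/L$ and $n_\ell\geq n$ for $1\le\ell\le L$. Then
\[
r^{(L+1)}=\frac{(\psi\cdot\rho)^2}{\norm{e^{-T(I-\mP)}\rho}^2}+O_{\kappa,T}\Big(\frac1{\sqrt n}+\frac1L\Big).
\]
For balanced inputs, $1-r^{(L+1)}\leq C_T(n^{-1}+L^{-2})$ on every graph.
\end{corollary}

Both statements are proved in \S\ref{sec:formula-pf}. The proof of Theorem \ref{thm:formula} is unchanged if $\mP$ varies from layer to layer with the same $\psi$.

\subsection{The Exact Order of Oversmoothing}
\begin{theorem}\label{thm:sharp}
Suppose that $\norm{\mP\Pi}_{\mathrm{op}}<1$ and that no two rows of $x$ are linearly dependent. Write $\mP_t=(1-t)I+t\mP$ and $\lambda=\norm{\mP_t\Pi}_{\mathrm{op}}$. There are $c,C>0$, depending only on $\mP$ and $x$, such that for all $n\geq1$, $L\geq1$ and $t\in[0,1]$, the network with hidden widths $n$ and strengths $t_\ell=t$ satisfies
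\[
c\,\mathcal R\leq1-r^{(L+1)}\leq C\,\mathcal R,\qquad
\mathcal R=\norm{\Pi\mP_t^L\rho}^2+\Big(\frac1n+\frac1{L^2}+t^2\Big)\lambda^{2L}.
\]
\end{theorem}

The proof is in \S\ref{sec:sharp-pf}. The condition on $\mP$ holds for the normalized adjacency matrix with self-loops of any connected graph. Some condition on $x$ is needed, since $r^{(\ell)}=1$ for all $\ell$ if $\Pi x=0$. Unlike the constant in Theorem \ref{thm:formula}, the constant $c$ is not claimed to be uniform over graphs.

\subsection{Avoiding Oversmoothing Through Shaped Activations}
\begin{theorem}\label{thm:leaky}
Replace the ReLU by $\max\{s,\alpha s\}$ with $\alpha\in[0,1)$, and put $\eta=(1-\alpha)^2/(1+\alpha^2)$. Suppose the input is balanced, the hidden widths equal $n$, and $t_\ell=T/L\leq\frac14$. Then
\[
e^{-8T-\eta L}\big(1-r^{(1)}\big)\leq1-r^{(L+1)}\leq C_T\Big(\frac1{\eta n}+\frac1{\eta^2L^2}\Big),
\]
where $C_T$ depends only on $T$.
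\end{theorem}

We prove Theorem \ref{thm:leaky} in \S\ref{sec:leaky-pf}.

\section{Proofs}\label{sec:proofs}

\subsection{Preparatory Results}\label{sec:prep}
In this subsection the activation has any slope $\alpha\in[0,1)$, and $C$ denotes a universal constant. The ReLU corresponds to $\alpha=0$ and $\eta=1$. Let
\[
\varsigma(s)=\sqrt{2/(1+\alpha^2)}\,\max\{s,\alpha s\}.
\]
A \emph{random layer} of width $n$ is the map $a\mapsto a'=n^{-1/2}(\varsigma(a\cdot w_i))_{i\leq n}$, where the $w_i$ are independent standard Gaussian vectors. Put $h^{(0)}=x$. Obtain $\tilde h^{(\ell)}$ by applying one fresh random layer of width $n_\ell$ to all rows of $h^{(\ell-1)}$, and put $h^{(\ell)}=\mP^{(\ell)}\tilde h^{(\ell)}$. Let $\mF_\ell$ be the $\sigma$-algebra generated by the first $\ell$ layers. By homogeneity, $z^{(\ell+1)}$ is a deterministic multiple of $h^{(\ell)}$ times an independent standard Gaussian matrix. Hence
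\begin{equation}\label{eq:r-h}
1-r^{(\ell+1)}=\E\norm{\Pi h^{(\ell)}}^2\big/\E\norm{h^{(\ell)}}^2 .
\end{equation}

We rescale $x$ so that $\psi\cdot\rho=1$. Then $\psi\cdot m^{(\ell)}=1$ for all $\ell$. Both $1$ and each $m_v^{(\ell)}/\psi_v$ are convex combinations of the numbers $\rho_u/\psi_u$, so
\[
\kappa^{-1}\leq m_v^{(\ell)}/\psi_v\leq\kappa,\qquad 1\leq\norm{m^{(\ell)}}\leq\kappa .
\]
We work with the normalized features
\[
y_v^{(\ell)}=h_v^{(\ell)}/m_v^{(\ell)},\qquad \tilde y_v^{(\ell)}=\tilde h_v^{(\ell)}/m_v^{(\ell-1)}=\big(y_v^{(\ell-1)}\big)' .
\]
They satisfy $|y_v^{(0)}|=1$ and
\begin{equation}\label{eq:Q}
y_u^{(\ell)}=\sum_vQ^{(\ell)}_{uv}\tilde y_v^{(\ell)},\qquad
Q^{(\ell)}_{uv}=\frac{\mP^{(\ell)}_{uv}m_v^{(\ell-1)}}{m_u^{(\ell)}},\qquad
\sum_{v\neq u}Q^{(\ell)}_{uv}\leq\kappa t_\ell .
\end{equation}
The matrix $Q^{(\ell)}$ is deterministic and stochastic.

Write $\hat a=a/|a|$, with $\hat0$ a fixed unit vector, and define
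\[
\delta(a,b)=|\hat a-\hat b|\in[0,2],\qquad \phi_p(a,b)=|a||b|\,\delta(a,b)^p .
\]
A squared distance splits into a radial and an angular part:
\begin{equation}\label{eq:split}
|a-b|^2=(|a|-|b|)^2+\phi_2(a,b).
\end{equation}
We also need the function $\Theta\geq0$ on $[0,2]$ given by
\begin{equation}\label{eq:Theta}
\Theta(\delta)^2=\int_0^\delta2s\Big(1-\frac{2\eta}\pi\arcsin\frac s2\Big)ds\ \leq\ \delta^2\Big(1-\frac{2\eta\delta}{3\pi}\Big).
\end{equation}

\begin{lemma}\label{lem:layer}
A random layer of width $n$ has the following properties.
\begin{enumerate}
\item[(i)] For all vectors $a,b,a_v$ and real numbers $c_v$,
\[
\E|a'|^2=|a|^2,\qquad \E[a'\cdot b']\geq a\cdot b,\qquad \E\Big|\sum_vc_va_v'\Big|^2\geq\Big(1-\frac\eta2\Big)\Big|\sum_vc_va_v\Big|^2 .
\]
\item[(ii)] For unit vectors $a,b$ at distance $\delta$, the variable $U=|a'-b'|^2$ has mean $\Theta(\delta)^2$, and
\[
\norm{|a'|^2-1}_{L^4}\leq Cn^{-1/2},\qquad \norm{U-\Theta(\delta)^2}_{L^4}\leq C\delta^2n^{-1/2}.
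\]
\item[(iii)] For the same vectors,
\[
\E(|a'|-|b'|)^2\leq C\delta^2/n,\qquad \E\phi_4(a',b')\leq\Theta(\delta)^4+C\delta^2/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For unit vectors at angle $\theta$, the arc-cosine formula \cite{CS09} states that
\[
2\E[\sigma(a\cdot w)\sigma(b\cdot w)]=\big(\sin\theta+(\pi-\theta)\cos\theta\big)/\pi .
\]
Since $\max\{s,\alpha s\}=\alpha s+(1-\alpha)\sigma(s)$, it gives
\[
\E[a'\cdot b']=\cos\theta+\frac\eta\pi\int_0^\theta u\sin u\,du .
\]
This proves the first two claims in (i). After the substitution $s=2\sin(u/2)$ it also gives the mean of $U$. The odd part of $\varsigma$ is $(1-\eta/2)^{1/2}s$, and odd and even functions of $w$ are orthogonal. This proves the third claim in (i).

Put $S_a=|a'|^2$ and $S_b=|b'|^2$. Each of $S_a-1$, $U-\Theta^2$ and $S_a-S_b$ is an average of $n$ centered i.i.d.\ variables. Because $\varsigma$ is $\sqrt2$-Lipschitz, the summands have $L^4$ norms at most $C$, $C\delta^2$ and $C\delta$ respectively. This proves (ii), and also $\E(S_a-S_b)^2\leq C\delta^2/n$.

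For (iii), let $B=\{\min(S_a,S_b)<\frac12\}$. By (ii) we have $\PP(B)\leq Cn^{-2}$, so $\E[U\mathbf 1_B]\leq C\delta^2/n$. On $B$ we use $(|a'|-|b'|)^2\leq U$ and $\phi_4(a',b')\leq4U$. Off $B$ we have $(|a'|-|b'|)^2\leq(S_a-S_b)^2$, which gives the first estimate. Off $B$ we also have
\[
\phi_4(a',b')\leq\frac{U^2}{\sqrt{S_aS_b}}\leq\frac{U^2}2\sum_{S\in\{S_a,S_b\}}\big(1-(S-1)+2(S-1)^2\big),
\]
and the right side is non-negative everywhere. By (ii) and H\"older's inequality, each of
\[
\E U^2-\Theta^4,\qquad \E[U^2(S-1)]=\E[(U^2-\Theta^4)(S-1)],\qquad \E[U^2(S-1)^2]
\]
is $O(\delta^4/n)$. This gives the second estimate.
\end{proof}

The next lemma lets angular estimates pass through aggregation.

\begin{lemma}\label{lem:convex}
The functions $\phi_2$ and $\phi_4$ are convex in each argument.
\end{lemma}

\begin{proof}
This is clear for $\phi_2(a,b)=2(|a||b|-a\cdot b)$. We have $\phi_4(a,b)=4|b|F(a)$, where $F(a)=|a|(1-c)^2$ and $c=\hat a\cdot\hat b$. For $a\neq0$, differentiation gives $\nabla F=(1-c^2)\hat a-2(1-c)\hat b$ and
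\[
|a|\,\nabla^2F=(1-c^2)(I-\hat a\hat a^T)+2(\hat b-c\hat a)(\hat b-c\hat a)^T\succeq0 .
\]
We may assume that the dimension is at least two. Then every segment is a limit of segments that avoid the origin. Since $F$ is continuous, it is convex.
\end{proof}

We can now control the layers in which little aggregation has taken place. No spectral gap is used here. Put
\[
\beta_\ell=\frac1{1+\eta\ell},\qquad s_\ell^2=\sum_{i=1}^\ell\frac{\beta_i^2}{n_i}.
\]

\begin{proposition}\label{prop:early}
If $\sum_{i\leq\ell}t_i\leq T$, then for all $u,v\in V$,
\[
\E\big|y_u^{(\ell)}-y_v^{(\ell)}\big|^2\leq C_{\kappa,T}\Big(\beta_\ell+s_\ell+\sum_{i=1}^\ell t_i\beta_i^2\Big)^2 .
\]
\end{proposition}

\begin{proof}
We bound the two parts of \eqref{eq:split} in turn.

\emph{Angles.} For $p\in\{2,4\}$ let $A_{p,\ell}=\max_{u,v}\E\phi_p(y_u^{(\ell)},y_v^{(\ell)})$, and define $\tilde A_{p,\ell}$ in the same way from $\tilde y^{(\ell)}$. Lemma \ref{lem:convex} and \eqref{eq:Q} give $A_{p,\ell}\leq\tilde A_{p,\ell}$.

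Lemma \ref{lem:layer}(i) and \eqref{eq:Q} give $\E|y_v^{(\ell)}|^2\leq1$. So each pair of vertices has $\E\phi_0\leq1$. It follows that $A_{p,\ell}\leq2^p$ and, by H\"older's inequality, that $\E\phi_{p+1}\geq(\E\phi_p)^{1+1/p}$. The function
\[
F_p(A)=A-\frac{2\eta}{3\pi}A^{1+1/p}
\]
is increasing and $1$-Lipschitz on $[0,2^p]$. By \eqref{eq:Theta}, $\Theta(\delta)^p\leq\delta^p-\frac{2\eta}{3\pi}\delta^{p+1}$. We apply Lemma \ref{lem:layer} conditionally on $\mF_{\ell-1}$, using homogeneity and $\phi_2(a',b')\leq U$, and obtain
\[
\tilde A_{2,\ell}\leq F_2(A_{2,\ell-1}),\qquad \tilde A_{4,\ell}\leq F_4(A_{4,\ell-1})+CA_{2,\ell-1}/n_\ell .
\]
Since $F_p(A)^{-1/p}\geq A^{-1/p}+2\eta/(3\pi p)$, the $\ell$-th iterate of $F_p$ at $2^p$ is at most $C\beta_\ell^p$. Since $F_4$ is increasing and $1$-Lipschitz, the additive errors at most accumulate. Using $\beta_{\ell-1}\leq2\beta_\ell$, we conclude that
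\begin{equation}\label{eq:angles}
A_{2,\ell}\leq C\beta_\ell^2,\qquad \tilde A_{4,\ell}\leq C(\beta_\ell^4+s_\ell^2).
\end{equation}

\emph{Lengths.} Let $R_\ell=\max_{u,v}\norm{|y_u^{(\ell)}|-|y_v^{(\ell)}|}_{L^2}$, so that $R_0=0$. Define $\tilde R_\ell$ in the same way from $\tilde y^{(\ell)}$. For any fixed vectors $a,b$,
\[
\E(|a'|-|b'|)^2=(|a|-|b|)^2+|a||b|\,\E\big(|(\hat a)'|-|(\hat b)'|\big)^2 .
\]
Lemma \ref{lem:layer}(iii) and \eqref{eq:angles} therefore give $\tilde R_\ell^2\leq R_{\ell-1}^2+C\beta_\ell^2/n_\ell$.

For the aggregation step we drop the index $\ell$ and write $\delta_{uv}=\delta(\tilde y_u,\tilde y_v)$. Projecting $y_u$ onto the direction of $\tilde y_u$, and using the triangle inequality, we find
\[
\sum_vQ_{uv}|\tilde y_v|\big(1-\tfrac12\delta_{uv}^2\big)\leq|y_u|\leq\sum_vQ_{uv}|\tilde y_v| .
\]
Hence
\[
\big||y_u|-|\tilde y_u|\big|\leq\sum_{v\neq u}Q_{uv}\Big(\big||\tilde y_v|-|\tilde y_u|\big|+|\tilde y_v|\delta_{uv}^2\Big).
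\]
From $|\tilde y_v|^2\leq2|\tilde y_u||\tilde y_v|+(|\tilde y_u|-|\tilde y_v|)^2$ we get $\E[|\tilde y_v|^2\delta_{uv}^4]\leq2\tilde A_{4,\ell}+16\tilde R_\ell^2$. Minkowski's inequality, \eqref{eq:Q} and \eqref{eq:angles} now yield
\[
R_\ell\leq(1+C\kappa t_\ell)\big(R_{\ell-1}^2+C\beta_\ell^2/n_\ell\big)^{1/2}+C\kappa t_\ell(\beta_\ell^2+s_\ell).
\]
For non-negative numbers we have $((a+b)^2+c)^{1/2}\leq(a^2+c)^{1/2}+b$. Induction on $\ell$ thus gives
\[
R_\ell\leq\prod_{i\leq\ell}(1+C\kappa t_i)\Big(\sqrt C\,s_\ell+C\kappa\sum_{i\leq\ell}t_i(\beta_i^2+s_i)\Big)\leq C_{\kappa,T}\Big(s_\ell+\sum_{i\leq\ell}t_i\beta_i^2\Big).
\]
Combined with \eqref{eq:split} and \eqref{eq:angles}, this proves the proposition.
\end{proof}

For the remaining layers we use
\begin{equation}\label{eq:D}
\mD_\ell=\frac12\sum_{u,v}m_u^2m_v^2|y_u-y_v|^2=\frac12\sum_{u,v}|m_uh_v-m_vh_u|^2=\norm m^2\norm h^2-|m^Th|^2,
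\end{equation}
where $m,y,h$ are taken at layer $\ell$. We define $\tilde\mD_\ell$ in the same way from $m^{(\ell-1)}$ and $\tilde h^{(\ell)}$.

\begin{lemma}\label{lem:wedge}
We have $\E[\tilde\mD_\ell\mid\mF_{\ell-1}]\leq\mD_{\ell-1}$ and $\mD_\ell\leq\lambda_\ell^2\tilde\mD_\ell$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:layer}(i) gives $\E|a'-b'|^2\leq|a-b|^2$, which is the first claim. Next, $\tilde\mD_\ell$ is the sum of $\frac12\norm{M}^2$ over the antisymmetric matrices $M=m^{(\ell-1)}f^T-f(m^{(\ell-1)})^T$, where $f$ runs over the columns of $\tilde h^{(\ell)}$. Aggregation replaces $M$ by $\mP^{(\ell)}M\mP^{(\ell)}$. In an orthonormal eigenbasis of $\mP^{(\ell)}$ containing $\psi$, this multiplies $M_{ij}$ by the product of the $i$-th and $j$-th eigenvalues. That product has modulus at most $\lambda_\ell$ when $i\neq j$, and $M_{ii}=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:formula} and Corollary \ref{cor:limit}}\label{sec:formula-pf}
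Now $\eta=1$. Proposition \ref{prop:early} at layer $k-1$, with $T=\frac14$, gives $\E\mD_{k-1}\leq C_\kappa\varepsilon^2$. Since $\lambda_\ell\geq1-2t_\ell$, we have $\prod_{\ell<k}\lambda_\ell\geq\frac12$. Applying Lemma \ref{lem:wedge} to the layers $k,\dots,L$, we get
\begin{equation}\label{eq:D-bound}
\E\mD_L\leq C_\kappa\varepsilon^2\Lambda^2 .
\end{equation}

We next bound the denominator in \eqref{eq:r-h}. Let
\[
\bar y_\ell=\psi^Th^{(\ell)}=\sum_v\psi_vm_v^{(\ell)}y_v^{(\ell)} .
\]
This is a convex combination of the $y_v^{(\ell)}$, and aggregation does not change it. By Lemma \ref{lem:layer}(i), $\E|\bar y_\ell|^2$ is non-decreasing in $\ell$. By Jensen's inequality,
\[
\E|\bar y_1|^2\geq2\Big(\sum_v\psi_v\,\E\sigma(x_v\cdot w)\Big)^2=\frac1\pi .
\]
Hence
\begin{equation}\label{eq:norm}
1/\pi\leq\E|\bar y_L|^2\leq\E\norm{h^{(L)}}^2\leq\kappa^2 .
\end{equation}

Decompose $h^{(L)}=m^{(L)}a^T/\norm{m^{(L)}}+h^\perp$, where $h^\perp=\Pi_mh^{(L)}$. By \eqref{eq:D} we have $\norm{h^\perp}^2\leq\mD_L$, so \eqref{eq:rankone} follows from \eqref{eq:D-bound} and \eqref{eq:norm}. Let $s=\norm{\Pi m^{(L)}}/\norm{m^{(L)}}\leq 1$. Both
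\[
\big|\norm{\Pi h^{(L)}}_{L^2}-s\norm a_{L^2}\big|\qquad\text{and}\qquad\big|\norm{h^{(L)}}_{L^2}-\norm a_{L^2}\big|
\]
are at most $\norm{h^\perp}_{L^2}$. So the left side of \eqref{eq:formula} is at most $2(\pi\E\mD_L)^{1/2}$. This proves Theorem \ref{thm:formula}.

In the setting of Corollary \ref{cor:limit} we have $\varepsilon\leq C_T(n^{-1/2}+L^{-1})$ and $\Lambda\leq1$. For balanced inputs $s=0$, which gives the second claim. In general, \eqref{eq:formula} gives $r^{(L+1)}=\norm{m^{(L)}}^{-2}+O_\kappa(\varepsilon)$. The first claim follows because $(1-u/L)^L=e^{-u}+O_T(1/L)$ for $u\in[0,2T]$, and both $m^{(L)}$ and $e^{-T(I-\mP)}\rho$ have norm at least $1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp-pf}
In this subsection the activation is the ReLU. Constants may depend on $\mP$ and $x$, but not on $n$, $L$ or $t$. The upper bound follows from \eqref{eq:formula}. If $\lambda=0$ then $\mathcal R=0$, so we assume $\lambda>0$. Note that $1-2t\leq\lambda\leq1-ct$. Applying \eqref{eq:D-bound} at each depth gives
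\begin{equation}\label{eq:D-all}
\E\mD_\ell\leq C\big(n^{-1}+(\ell+1)^{-2}+t^2\big)\lambda^{2\ell},\qquad \ell\geq0 .
\end{equation}

From a fixed orthonormal eigenbasis of $\mP$, choose $f\perp\psi$ with $\mP_tf=\mu f$ and $|\mu|=\lambda$. Put
\[
g_\ell=f^Th^{(\ell)},\qquad \tau=\min\{L,1/t\}.
\]
We will prove that
\begin{equation}\label{eq:goal}
\E|g_L|^2\geq c\,(n^{-1}+\tau^{-2})\lambda^{2L}.
\end{equation}
This suffices. Indeed, $|g_L|\leq\norm{\Pi h^{(L)}}$, so \eqref{eq:r-h}, \eqref{eq:norm} and \eqref{eq:goal} show that the second term of $\mathcal R$ is at most $C(1-r^{(L+1)})$. By \eqref{eq:formula}, the same is then true of the first term.

We begin with two observations. For $q\in\{1,2\}$, the functions $w\mapsto\sigma(x_v\cdot w)^q$, $v\in V$, are linearly independent. This is because each is non-smooth exactly on the hyperplane $x_v^\perp$, and these hyperplanes are distinct. Taking $q=1$ gives $\E|g_1|^2\geq c\lambda^2$. By Lemma \ref{lem:layer}(i),
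\begin{equation}\label{eq:crude}
\E|g_\ell|^2\geq c\,2^{-\ell}\lambda^{2\ell},\qquad \ell\geq1 .
\end{equation}
Also, for $\ell\geq1$ the entries of $h^{(\ell)}$ are non-negative, so $|\bar y_\ell|\geq c\norm{h^{(\ell)}}$. Define the \emph{spread}
\[
\xi_\ell=\sqrt{\mD_\ell}\,/\,|\bar y_\ell|,
\]
with $\xi_\ell=0$ if $h^{(\ell)}=0$. Then $\xi_\ell\leq C$, and $|y_v^{(\ell)}-\bar y_\ell|\leq C\xi_\ell|\bar y_\ell|$ for every $v$.

The first lemma treats the early layers. There the feature directions form an almost regular simplex, so every eigenvector of $\mP$ receives a share of the output.

\begin{lemma}\label{lem:seed}
There is $c_0\in(0,1]$ such that, for $1\leq j\leq\max\{1,c_0\min\{\sqrt n,1/t\}\}$,
\[
\E\big[|g_j|^2\mathbf 1\{\xi_j\leq C/j\}\big]\geq c\,\lambda^{2j}/j^2 .
\]
\end{lemma}

\begin{proof}
For $u\neq v$, let $d_{uv}^{(\ell)}$ be the $\ell$-th iterate of $\Theta$ at $\delta(x_u,x_v)>0$. By \eqref{eq:Theta}, these iterates decrease to $0$, and $\Theta(\delta)=\delta-\delta^2/(3\pi)+O(\delta^3)$. Hence $\ell d_{uv}^{(\ell)}\to3\pi$. In particular $c\leq(\ell+1)d_{uv}^{(\ell)}\leq C$. Formula \eqref{eq:Theta} also shows that $\Theta$ is increasing and that $\Theta(\delta)/\delta$ is decreasing and bounded below. So $\log\Theta$ is a $1$-Lipschitz function of $\log\delta$. Let
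\[
Z_\ell=1\wedge\max_{u\neq v}\max\Big\{\Big|\log\frac{\delta(y_u^{(\ell)},y_v^{(\ell)})}{d_{uv}^{(\ell)}}\Big|,\ \big|\log|y_v^{(\ell)}|\big|\Big\},
\]
and define $\tilde Z_\ell$ in the same way from $\tilde y^{(\ell)}$. We claim that $\E Z_j\leq Cj(n^{-1/2}+t)$.

For distinct unit vectors $a,b$ with non-zero images, \eqref{eq:split} gives
\[
\delta(a',b')^2=\frac{U-(|a'|-|b'|)^2}{|a'||b'|}.
\]
By Lemma \ref{lem:layer}(ii) and (iii), the numerator divided by $\Theta(\delta)^2$ is within $Cn^{-1/2}$ of $1$ in $L^1$, and so are $|a'|$ and $|b'|$. We use $1\wedge|\log s|\leq2|s-1|$ and the Lipschitz property of $\log\Theta$, and sum over pairs of vertices. This gives $\E\tilde Z_\ell\leq\E Z_{\ell-1}+Cn^{-1/2}$.

Now suppose $\tilde Z_\ell<1$, and let $e_v$ be the direction of $\tilde y_v^{(\ell)}$. By \eqref{eq:Q},
\[
y_u^{(\ell)}=B_u\Big(e_u+\sum_{v\neq u}p_{uv}(e_v-e_u)\Big),
\]
where $B_u=\sum_vQ_{uv}^{(\ell)}|\tilde y_v^{(\ell)}|=(1+O(t))|\tilde y_u^{(\ell)}|$ and $0\leq p_{uv}\leq Ct$. All the distances $|e_v-e_u|$ are of order $1/\ell$. So aggregation multiplies each length by $1+O(t)$ and moves each direction by $O(t/\ell)$. It follows that $Z_\ell\leq\tilde Z_\ell+Ct$, which also holds trivially if $\tilde Z_\ell=1$. As $Z_0=0$, the claim follows.

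Put $d=3\pi/j$. Choose $j_0\geq7$ large and $c_0$ small. By the claim and Markov's inequality, for $j_0\leq j\leq c_0\min\{\sqrt n,1/t\}$ we have, with probability at least $\frac12$,
\[
|y_v^{(j)}|\geq\tfrac12\quad\text{and}\quad\big|\delta(y_u^{(j)},y_v^{(j)})^2/d^2-1\big|\leq\frac1{2|V|}\qquad\text{for all }u\neq v .
\]
On this event the Gram matrix of the directions of the $y_v^{(j)}$ equals
\[
(1-d^2/2)\mathbf 1\mathbf 1^T+\tfrac12d^2(I-H),\qquad \norm H_{\mathrm{op}}\leq\tfrac12 .
\]
Since $d^2\leq2$, its least eigenvalue is at least $d^2/4$. Hence $|g_j|^2=|\sum_vf_vm_v^{(j)}y_v^{(j)}|^2\geq c/j^2$, and also $|\bar y_j|\geq c$. By \eqref{eq:D-all} and Markov's inequality, $\mD_j\leq C/j^2$ with probability at least $\frac34$. Intersecting the two events proves the lemma for $j\geq j_0$. For $j<j_0$ it follows from \eqref{eq:crude} and $\xi_j\leq C$.
\end{proof}

The second lemma shows that, once the spread is of order $1/\tau$, all later ReLUs together remove only a fixed proportion of this share.

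\begin{lemma}\label{lem:persist}
There is $C_1\geq 1$ such that, if $n\geq C_1\tau$ and $1\leq j\leq L$, then
\[
\E\big[|g_L|^2\mid\mF_j\big]\geq\tfrac12\lambda^{2(L-j)}|g_j|^2\exp(-C\tau\xi_j).
\]
\end{lemma}

\begin{proof}
\emph{Neurons on which the ReLU is linear.} Fix $\ell\geq1$ and a value of $h^{(\ell)}$ with $g_\ell\neq0$. For a standard Gaussian vector $w$, put
\[
\mC=\{w:h_v^{(\ell)}\cdot w\geq0\text{ for all }v\},\qquad \omega_\ell=2\E_w\big[(\hat g_\ell\cdot w)^2\mathbf 1_{\mC}(w)\big].
\]
Harris's inequality \cite{Har60} says that increasing events are positively correlated under a product measure. Since $h^{(\ell)}$ has non-negative entries, it gives $\PP(w\in\mC)\geq2^{-|V|}$. Hence $\omega_\ell\geq c$.

By symmetry, $1-\omega_\ell$ is the integral of $(\hat g_\ell\cdot w)^2$ over the complement of $\mC\cup(-\mC)$. On this complement, almost surely, some $y_v^{(\ell)}\cdot w$ has the opposite sign to $\bar y_\ell\cdot w$. For a given $v$, this event has probability at most $C\xi_\ell$ and depends only on the direction of the projection of $w$ onto a plane. Conditionally on it, $(\hat g_\ell\cdot w)^2$ therefore has mean at most $3$. So $\omega_\ell\geq1-C\xi_\ell$. Together with $\omega_\ell\geq c$, this gives
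\begin{equation}\label{eq:omega}
\omega_\ell\geq\exp(-C\xi_\ell).
\end{equation}

\emph{A change of measure.} Let $w_1,\dots,w_n$ be the weights of layer $\ell+1$. If $w_i\in\mC$, then $f^T\sigma(h^{(\ell)}w_i)=g_\ell\cdot w_i$. Hence
\begin{equation}\label{eq:J}
|g_{\ell+1}|^2\geq\lambda^2\omega_\ell J_{\ell+1}|g_\ell|^2,\qquad
J_{\ell+1}=\frac2{n\omega_\ell}\sum_{i=1}^n(\hat g_\ell\cdot w_i)^2\mathbf 1_{\mC}(w_i).
\end{equation}
Condition on $\mF_j$; we may assume $g_j\neq0$. Define a law $\hat\PP$ by giving the weights of layer $\ell+1$ the conditional density $J_{\ell+1}$ with respect to their Gaussian law, for $j\leq\ell<L$. By \eqref{eq:J}, every $g_\ell$ is non-zero under $\hat\PP$, so this is well defined. By \eqref{eq:omega} and \eqref{eq:J},
\begin{equation}\label{eq:tilt}
\E\big[|g_L|^2\mid\mF_j\big]\geq\lambda^{2(L-j)}|g_j|^2\ \hat\E\exp\Big(-C\sum_{\ell=j}^{L-1}\xi_\ell\Big).
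\end{equation}

\emph{The spread under $\hat\PP$.} Condition on $\mF_\ell$, and rescale $h^{(\ell)}$ so that $|\bar y_\ell|=1$. Under $\hat\PP$, one uniformly chosen neuron has its weight in $\mC$, with density at most $C(\hat g_\ell\cdot w)^2$. The other weights are independent standard Gaussians. By symmetry we may take the chosen neuron to be the first.

The quantity $\tilde\mD_{\ell+1}$ is a sum over neurons. By Lemma \ref{lem:wedge}, each ordinary neuron contributes at most $\mD_\ell/n$ in mean. The chosen one contributes at most $C\mD_\ell/n$, because $\sigma$ is Lipschitz. So
\[
\hat\E\,\mD_{\ell+1}\leq\lambda^2(1+C/n)\mD_\ell .
\]

Next let $G_i=\bar y_\ell\cdot w_i$. Then $G_1>0$ almost surely, and $\hat\E\,G_1^{-2/3}\leq C$ by H\"older's inequality. By subadditivity of $\sigma$,
\[
|\bar y_{\ell+1}|^2\geq\frac2nG_1^2+S,\qquad S=\frac2n\sum_{i\geq2}\sigma(G_i)^2 .
\]
The variable $S$ is independent of $G_1$, has mean $1-1/n$, and satisfies $\norm{S-1}_{L^4}\leq Cn^{-1/2}$. When $S\geq\frac12$ we use $S^{-1/3}\leq1-\frac13(S-1)+2(S-1)^2$, whose right side is always positive. When $S<\frac12$ we use the term containing $G_1$. This gives
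\[
\hat\E|\bar y_{\ell+1}|^{-2/3}\leq1+C/n+Cn^{1/3}\,\hat\PP(S<\tfrac12)\leq1+C/n .
\]
H\"older's inequality now yields
\[
\hat\E\big[\xi_{\ell+1}^{1/2}\mid\mF_\ell\big]\leq\big(\hat\E\,\mD_{\ell+1}\big)^{1/4}\big(\hat\E|\bar y_{\ell+1}|^{-2/3}\big)^{3/4}\leq(q\,\xi_\ell)^{1/2},\qquad q=\lambda e^{C/n}.
\]

Thus $(q^{-(\ell-j)}\xi_\ell)^{1/2}$ is a non-negative supermartingale under $\hat\PP$. By the maximal inequality, with $\hat\PP$-probability at least $\frac12$ we have $\xi_\ell\leq4q^{\ell-j}\xi_j$ for all $j\leq\ell\leq L$. If $\tau=L$, then $q^i\leq C$ for $i\leq L$. If $\tau=1/t$ and $C_1$ is large, then $q\leq e^{-ct/2}$. In both cases $\sum_{i<L}q^i\leq C\tau$, and \eqref{eq:tilt} completes the proof.
\end{proof}

The third lemma supplies the term $1/n$. It comes from fluctuations of the lengths in the first layer.

\begin{lemma}\label{lem:noise}
There are $c_1\in(0,\frac14]$ and $n_*$ such that $\E|g_L|^2\geq c\lambda^{2L}/n$ whenever $n\geq n_*$ and $\sqrt n\leq c_1\tau$.
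\end{lemma}

\begin{proof}
Here $t$ and $1/L$ are at most $c_1/\sqrt n$. So $\lambda\geq\frac12$, and $\E\mD_L\leq C\lambda^{2L}/n$ by \eqref{eq:D-all}. We have
\[
g_L=\mu^L(f\cdot\rho)\,\bar y_L+\sum_vf_vm_v^{(L)}\big(y_v^{(L)}-\bar y_L\big).
\]
If $f\cdot\rho\neq0$, then \eqref{eq:norm} gives $\norm{g_L}_{L^2}\geq(c-Cn^{-1/2})\lambda^L$, which suffices. So assume $f\cdot\rho=0$, and put
\[
N_\ell=\sum_vf_vm_v^{(\ell)}|y_v^{(\ell)}|^2,\qquad \tilde N_\ell=\sum_vf_vm_v^{(\ell-1)}|\tilde y_v^{(\ell)}|^2 .
\]
Lemma \ref{lem:layer}(i) gives $\E[\tilde N_{\ell+1}\mid\mF_\ell]=N_\ell$. In layer $\ell$, \eqref{eq:Q} gives
\[
0\leq\sum_vQ_{uv}|\tilde y_v|^2-|y_u|^2\leq\sum_{v\neq u}Q_{uv}|\tilde y_v-\tilde y_u|^2\leq Ct\,\tilde\mD_\ell .
\]
Also $\sum_uf_um_u^{(\ell)}Q_{uv}^{(\ell)}=\mu f_vm_v^{(\ell-1)}$. Hence $\E|N_\ell-\mu\tilde N_\ell|\leq Ct\,\E\mD_{\ell-1}$. Telescoping gives
\[
\mu^{-L}\E[N_L\mid\mF_1]=\tilde N_1+\sum_{\ell=1}^L\mu^{-\ell}\,\E[N_\ell-\mu\tilde N_\ell\mid\mF_1].
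\]
By \eqref{eq:D-all} and $\lambda\leq1-ct$, the sum has $L^1$ norm at most
\[
Ct\sum_{\ell=1}^L\lambda^\ell\big(n^{-1}+\ell^{-2}+t^2\big)\leq C(n^{-1}+t).
\]

The variable $\tilde N_1$ is an average of $n$ independent copies of $2\sum_vf_v\rho_v\,\sigma(\hat x_v\cdot w)^2$. This summand has mean $f\cdot\rho=0$, and it is not identically zero, by the linear independence noted above. Therefore
\[
\E|\tilde N_1|\geq\frac{(\E\tilde N_1^2)^{3/2}}{(\E\tilde N_1^4)^{1/2}}\geq\frac c{\sqrt n}.
\]
For $c_1$ small and $n_*$ large, we obtain $\E|N_L|\geq c\lambda^L/\sqrt n$.

On the other hand, $f\cdot m^{(L)}=0$ implies
\[
N_L=2\,\bar y_L\cdot g_L+\sum_vf_vm_v^{(L)}\big|y_v^{(L)}-\bar y_L\big|^2 .
\]
So $\E|N_L|\leq C\norm{g_L}_{L^2}+C\lambda^{2L}/n$. Comparing the two bounds, and enlarging $n_*$ if necessary, proves the lemma.
\end{proof}

We now prove \eqref{eq:goal}. Enlarge $n_*$ so that $c_1\sqrt{n_*}\geq C_1$. There are three cases.

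\emph{Case 1: $n\geq n_*$ and $\sqrt n\leq c_1\tau$.} Then $\tau^{-2}\leq n^{-1}$, so Lemma \ref{lem:noise} gives \eqref{eq:goal}.

\emph{Case 2: $n\geq n_*$ and $\sqrt n>c_1\tau$.} Then $n\geq C_1\tau$ and $n^{-1}\leq C\tau^{-2}$. Take $j=\max\{1,\lfloor c_0c_1\tau\rfloor\}$. This $j$ is admissible in Lemma \ref{lem:seed} and satisfies $c\tau\leq j\leq\tau$. Lemmas \ref{lem:persist} and \ref{lem:seed} give
\[
\E|g_L|^2\geq c\,\lambda^{2(L-j)}\,\E\big[|g_j|^2\mathbf 1\{\xi_j\leq C/j\}\big]\geq c\,\lambda^{2L}/\tau^2 .
\]

\emph{Case 3: $n<n_*$.} It suffices to show $\E|g_L|^2\geq c\lambda^{2L}$. By \eqref{eq:crude} we may assume $L\geq2$. With probability $2^{-n(n-1)}$, all weights of the neurons $2,\dots,n$ in the second layer are negative. This event is independent of all the other weights. On it, every column of $h^{(2)}$ vanishes except possibly the first, which we call $p$. We have $p\geq0$ and $\E(f\cdot p)^2=\E|g_2|^2/n$. By homogeneity, $h^{(L)}=(\mP_t^{L-2}p)\,a^T$, where $a$ is the image of the first coordinate vector under the remaining layers. The vector $a$ is independent of $p$ and has $\E|a|^2=1$. By \eqref{eq:crude},
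\[
\E|g_L|^2\geq2^{-n(n-1)}n^{-1}\lambda^{2(L-2)}\,\E|g_2|^2\geq c\,\lambda^{2L}.
\]
This proves \eqref{eq:goal}, and with it Theorem \ref{thm:sharp}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:leaky}}\label{sec:leaky-pf}
For a balanced input, our normalization gives $m^{(\ell)}=\psi$, $\norm x=1$ and $\mD_\ell=\norm{\Pi h^{(\ell)}}^2$. The eigenvalues of $\mP^{(\ell)}$ lie in $[1-2T/L,1]$, and $1-2T/L\geq e^{-4T/L}$. Lemma \ref{lem:layer}(i) therefore gives
\[
e^{-8T}\leq\E\norm{h^{(L)}}^2\leq1,\qquad \E\norm{\Pi h^{(L)}}^2\geq e^{-8T}(1-\eta/2)^L\norm{\Pi x}^2 .
\]
Since $1-\eta/2\geq e^{-\eta}$ and $\norm{\Pi x}^2=1-r^{(1)}$, the lower bound follows from \eqref{eq:r-h}.

For the upper bound, note that $\beta_L\leq1/(\eta L)$ and $\sum_{i\geq1}\beta_i^2\leq1/\eta$. Proposition \ref{prop:early} and \eqref{eq:D} give
\[
\E\norm{\Pi h^{(L)}}^2\leq C_T\Big(\frac1{\eta L}+\frac1{\sqrt{\eta n}}+\frac T{\eta L}\Big)^2 .
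\]
Dividing by $\E\norm{h^{(L)}}^2\geq e^{-8T}$ completes the proof. \hfill$\square$

\end{document}
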